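# Research Agreements under Financial Constraints: A Stand-Alone Cost Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how the costs and results of joint research must be divided if cooperation is never to harm innovation or its diffusion. We extend the project-choice model of Brunner, Letina and Schmutzler (2024) to any number of firms, symmetric in the product market but with arbitrary convex financing costs, and compare potential-maximizing equilibria. An agreement with lump-sum payments weakly raises the number of innovating firms in almost every state of every such economy if and only if two conditions hold. Firms must remain free to do their own research, and no group of firms may pay more up front than the cost of the unbroken range of cheapest projects to which it has access. The test uses no information on profits, budgets or interest rates. For budget-balanced consortia with tiered access, it selects exactly the core of the airport game. In a duopoly with intense competition, a profitable joint venture that fails the test can raise the innovation probability and still harm consumers.

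**JEL Codes:** C71, L13, L24, O31

**Keywords:** Research Joint Ventures, Financial Constraints, Cost Sharing, Project Choice, Airport Game

## 1 Introduction

Firms that cooperate in research must settle who pays and who receives which results. The answers vary widely. The semiconductor consortium *Sematech* charged dues in proportion to sales, subject to a floor and a ceiling (Irwin and Klenow, 1996). At *imec*, partners pay to join particular research programs. Car makers often belong to several overlapping research joint ventures (RJVs) while running large laboratories of their own.

Competition authorities ask whether the partners remain free to do research independently. Lump-sum payments between the partners look less important, since they do not enter marginal incentives. With financial constraints, they do. A firm that has paid its cash into a consortium may be free to pursue its own projects but unable to afford them.

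Brunner, Letina and Schmutzler (2024), henceforth BLS, provide a model in which this concern can be studied. Firms choose among research projects that differ in cost, and external funds are more expensive than internal ones. BLS show that an RJV can raise innovation by releasing money that was spent on duplicate projects. In their analysis, identical firms transfer all their research to the venture and split the bill equally. We ask which divisions of costs and results are safe.

We allow for any number of firms with different convex financing costs. An agreement gives each firm access to the results of some projects, specifies a lump-sum payment from it, and may bar it from other projects. The firms then choose their in-house research. This covers partial RJVs with outsiders, consortia with several classes of members, and overlapping ventures. We call an agreement *harmless* if, for all profit functions and financing costs in the model, at least as many firms obtain the innovation as under R&D competition, whichever project turns out to work. We compare equilibria that maximize the potential of the game, which extends the risk-dominance selection in BLS.

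Our central result characterizes all harmless agreements. For a group of firms, go through the projects in order of increasing cost and stop at the first one to which nobody in the group has access. The total cost of the projects passed is the group's *stand-alone cost*. An agreement is harmless if and only if it does not restrict in-house research and no group pays more than its stand-alone cost.

Sufficiency is the harder direction. An agreement that passes the test may still push some firms deep into debt. These firms drop projects, others take them over, and those others must economize elsewhere. We show that if this chain of adjustments leaves fewer innovators on any set of projects, then some group has been overcharged.

The test is simple in familiar cases. A self-financed RJV passes if and only if it runs the cheapest projects, collects no more than they cost, and pays no member up front. In a budget-balanced consortium with tiered access, the admissible payments form the core of the airport game. Two competing RJVs can each pass and yet fail together. For tiered agreements and self-financed RJVs, the test is also necessary if one only wants to protect expected consumer surplus, for every surplus function that increases in the number of innovators. For non-exclusive, self-financed agreements, we derive a second exact test that protects only the lowest equilibrium innovation probability.

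Finally, we ask whether an industry-wide RJV that charges its members at cost will choose the cheapest projects of its own accord. It will if industry profit is highest when all firms innovate and the total cost of all projects is infinite. In a duopoly with intense competition, it need not. The firms may prefer a venture that takes on only long shots that neither would have pursued alone. This raises the innovation probability, but it harms consumers by absorbing the money with which the poorer firm would have kept up with the richer one.

Section 2 relates the paper to earlier work, and Section 3 presents the model. Section 4 derives the test and studies consumer welfare and profitability. Section 5 treats the innovation probability and equilibrium selection. Section 6 concludes. Proofs not given in the text are in the Appendix.

## 2 Relation to the Literature

**Project choice and financial constraints:** The model of project choice is due to Letina (2016). BLS add budgets and RJVs, and theirs is the closest paper. They give conditions on profits and financing under which a particular venture raises innovation, assuming that all firms borrow under competition. We drop that assumption and seek conditions on the contract that work for all profits and financing costs. The idea that weakening a rival's finances softens its behavior is familiar from the theory of predation (Bolton and Scharfstein, 1990).

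**The design of RJVs:** In Katz (1986), d'Aspremont and Jacquemin (1988) and Kamien, Muller and Zang (1992), firms choose the amount of R&D. Katz shows that sharing rules matter because they change the private return to effort. Our payments are lump sums and matter only through finance. Goyal, Moraga-González and Konovalov (2008) combine joint and in-house R&D without financial constraints. Grossman and Shapiro (1986) discuss the antitrust treatment of RJVs, and Cassiman (2000) studies an imperfectly informed authority. The U.S. guidelines of 2000 name exclusivity and the contribution of significant assets as concerns (FTC and DOJ, 2000, §3.34), without a quantitative criterion for the latter.

**Screens that need little information:** Lerner and Tirole (2004) propose independent licensing as a screen for harmful patent pools; see also Boutin (2016) and Rey and Tirole (2019). We take from this work the idea of regulating the form of an agreement instead of estimating its effects. Here the freedom to act independently is necessary but not sufficient, because joint and independent activities draw on the same funds.

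**Cost allocation:** The stand-alone test goes back to Faulhaber (1975), and the airport game to Littlechild and Owen (1973). In that literature, stand-alone inequalities express fairness or deter secession. We obtain them from a requirement on innovation outcomes. We know of no earlier result of this kind.

## 3 Model

**Projects.** There are $n\ge2$ firms, $i\in\mathcal N$. As in BLS, the set of projects is $\Theta=[0,1)$. Exactly one project yields the innovation, and its location is uniformly distributed. Project $\theta$ costs $C(\theta)$, where $C$ is continuous and strictly increasing, $C(0)=0$ and $C(\theta)\to\infty$ as $\theta\to1$.

Sets of projects are measurable, and we ignore null sets. We write $|R|$ for the measure of $R$, $K(R)=\int_R C(\theta)\,d\theta$ for its cost, and $K(t)=K([0,t))$. For sets of finite cost, $K(R)\ge K(|R|)$, with equality only if $R=[0,|R|)$.

**Profits.** A firm earns $\pi(I,l)$ if it has the innovation and $l$ rivals have it too. It earns $\pi(0,l)$ if it lacks the innovation and $l$ rivals have it. The value of being the $k$-th innovator is
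$$v_k=\pi(I,k-1)-\pi(0,k-1).$$

**Assumption 1** (Profits).

(i) $\pi$ is non-negative and weakly decreasing in $l$, and $\pi(I,n-1)\ge\pi(0,0)$.

(ii) $v_1\ge v_2\ge\dots\ge v_n$.

For $n=2$ this is Assumption 1 of BLS. It implies $v_n\ge0$.

**Finance.** An outlay of $x$ costs firm $i$ the amount $F_i(x)$.

**Assumption 2** (Financing costs). $F_i:\mathbb R\to\mathbb R$ is convex, and $F_i(x)-x$ is weakly increasing.

We fix $n$ and $C$. An *economy* is a list $(\pi,F_1,\dots,F_n)$ that satisfies Assumptions 1 and 2. It is a *budget economy* if
$$F_i(x)=x+\rho\max\{x-B_i,0\}$$
with budgets $B_i\ge0$ and a common interest rate $\rho>0$. This is the specification of BLS, with unequal budgets allowed.

**Definition 1** (Research agreement). An agreement specifies for each firm $i$:

(i) an *access set* $A_i$ of projects whose results the firm receives, where $A_i\subseteq[0,\bar\theta]$ for some $\bar\theta<1$;

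(ii) a set $X_i\subseteq\Theta\setminus A_i$ of projects that it may not pursue;

(iii) a net payment $y_i\in\mathbb R$, due before research takes place.

For $U\subseteq\mathcal N$, let $A_U=\bigcup_{i\in U}A_i$ and $y(U)=\sum_{i\in U}y_i$. We use the same notation for sums of other vectors. An agreement is *non-exclusive* if all $X_i$ are empty, and *self-financed* if $y(\mathcal N)\ge K(A_{\mathcal N})$. R&D competition is the agreement with $A_i=X_i=\emptyset$ and $y_i=0$.

Lump sums settled after research, such as refunds, need no financing and do not affect behavior. We exclude royalties and product market collusion.

Given an agreement, the firms simultaneously choose in-house portfolios $R_i\subseteq\Theta\setminus(A_i\cup X_i)$ of finite cost. Firm $i$ *holds* project $\theta$ if $\theta\in A_i\cup R_i$, and it obtains the innovation if it holds the correct project. Let $m(\theta)$ be the number of holders. The outlay of firm $i$ is $e_i=y_i+K(R_i)$, and its payoff is its expected product market profit minus $F_i(e_i)$. Equilibria are in pure strategies throughout.

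## 4 Effects of Research Agreements

### 4.1 Equilibrium

Let $V(m)=v_1+\dots+v_m$ with $V(0)=0$, and define
$$\Phi(R_1,\dots,R_n)=\int_0^1V(m(\theta))\,d\theta-\sum_iF_i(e_i).$$
If one firm changes its portfolio, its payoff and $\Phi$ change by the same amount. Thus $\Phi$ is a potential (Rosenthal, 1973; Monderer and Shapley, 1996), and its maximizers are equilibria. We call them *selected equilibria*.

**Lemma 1** (Characterization of equilibria). *Fix an economy and an agreement.*

*(i) A profile is an equilibrium if and only if there are subgradients $\lambda_i\in\partial F_i(e_i)$ such that, for all $i$ and almost all $\theta$:*

- *(a) if $\theta\in R_i$, then $\lambda_iC(\theta)\le v_{m(\theta)}$;*
- *(b) if $\theta\notin A_i\cup R_i\cup X_i$, then $\lambda_iC(\theta)\ge v_{m(\theta)+1}$.*

*(ii) It is a selected equilibrium if and only if these subgradients can be chosen so that, in addition:*

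- *(c) if $\theta\in R_i$ and $\theta\notin A_j\cup R_j\cup X_j$, then $\lambda_i\le\lambda_j$.*

*(iii) A selected equilibrium exists.*

We call $\lambda_i\ge1$ the *shadow price* of firm $i$'s funds. Condition (c) says that a project with room for only some firms is pursued by those whose funds are cheapest. Under R&D competition in the benchmark model of BLS, all shadow prices equal $1+\rho$, so every equilibrium is selected.

### 4.2 The Stand-Alone Test

Let $m^0$ and $m'$ denote the number of holders under R&D competition and under the agreement.

**Definition 2.** An agreement is *harmless* if $m'\ge m^0$ almost everywhere, in every economy and for all selected equilibria of the two games.

Define the *reach* of a group $U$ as
$$t_U=\max\{t:\ [0,t)\setminus A_U\text{ is null}\}.$$
Its stand-alone cost is $K(t_U)$.

**Proposition 1** (Harmless agreements).

*(i) An agreement is harmless if and only if it is non-exclusive and*
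$$y(U)\le K(t_U)\quad\text{for every }U\subseteq\mathcal N.\tag{1}$$

*(ii) If it is not harmless, there is a budget economy in which every equilibrium under the agreement has fewer holders, on a set of positive measure, than a selected equilibrium under competition.*

*(iii) If it is harmless, every equilibrium under the agreement, selected or not, has at least the innovation probability of a selected equilibrium under competition.*

R&D competition itself satisfies (1). Hence $m^0$ is the same in all selected equilibria, and these have the lowest innovation probability of all competitive equilibria.

To see why groups matter, consider close rivals with little cash. Under competition they avoid each other's projects, so their budgets together pay for one copy of a range $[0,t)$. If an agreement takes these budgets and gives the group a shorter range, the remaining projects lose a holder. Giving several of the rivals access to the same project does not repair this loss. Access beyond the first gap does not count either, because the group might never have pursued those projects and therefore saves nothing on them.

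Two classes of agreements are of particular interest. An *RJV* has members $M$ and a portfolio $S$. Members have $A_i=S$, and outsiders have $A_i=X_i=\emptyset$ and $y_i=0$. An agreement is *tiered* if each access set is an interval $A_i=[0,s_i)$.

**Corollary 1** (RJVs and tiered agreements).

*(i) A self-financed RJV is harmless if and only if it is non-exclusive and*
$$S=[0,|S|),\qquad y(M)=K(S),\qquad y_i\ge0\ \text{ for all }i.\tag{2}$$

*(ii) A non-exclusive tiered agreement with $y(\mathcal N)=K(\max_is_i)$ is harmless if and only if $y$ is in the core of the airport game, that is, $y(U)\le K(\max_{i\in U}s_i)$ for all non-empty $U$.*

Part (i) places no limit on the number of members or on the size of the portfolio. It also accounts for the reactions of outsiders.

The RJV in BLS satisfies (2), but it is exclusive, since only the venture invests. Without exclusivity it is harmless, and both firms still hold all its projects.

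Payments can do no harm in a budget economy in which all firms borrow under competition. Suppose that $m'(\theta)<m^0(\theta)=k$ under a non-exclusive agreement. No shadow price exceeds $1+\rho$, so (a) and (b) give
$$v_k\le v_{m'(\theta)+1}\le(1+\rho)C(\theta)\le v_k.$$
This holds for only finitely many $\theta$. Test (1) is needed when the authority cannot be sure that all firms already pay the highest price for funds.

### 4.3 Consumer Welfare

Like BLS, we describe consumer surplus in reduced form, without deriving it and $\pi$ from a common demand system.

**Assumption 3.** Consumer surplus $CS(m)$ is strictly increasing in the number of innovators.

A harmless agreement cannot lower expected consumer surplus. One might hope to allow more agreements by letting gains in some states offset losses in others. For the two classes above, this is impossible.

**Proposition 2** (Effect on consumer surplus).

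*(i) Suppose that an agreement is exclusive, or that $y(U)>K(|A_U|)$ for some $U$. Then it strictly lowers expected consumer surplus in selected equilibria, for some budget economy and some $CS$ satisfying Assumption 3.*

*(ii) A tiered agreement or self-financed RJV is harmless if and only if it lowers expected consumer surplus in selected equilibria for no economy and no such $CS$.*

For other access structures, $|A_U|$ may exceed $t_U$. There we do not claim that (1) is necessary for protecting expected consumer surplus.

### 4.4 Profitability

The last two conditions in (2) can be read from the accounts of an RJV. The first requires the authority to know that no cheaper project has been left out. We now ask when this can be left to the firms.

Call an RJV *at-cost* if it is industry-wide and non-exclusive, $y(\mathcal N)=K(S)$, and all $y_i\ge0$. R&D competition is the at-cost RJV with $S=\emptyset$. Let $\Pi(m)$ be industry profit when $m$ firms have the innovation. Joint profit is $\int_0^1\Pi(m(\theta))\,d\theta-\sum_iF_i(e_i)$, and the firms can divide it by later transfers.

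**Proposition 3** (Profitable RJVs).

*(i) Suppose that $\Pi(n)>\Pi(m)$ for all $m<n$ and that $\int_0^1C(\theta)\,d\theta=\infty$. Take an equilibrium under an at-cost RJV such that $S\ne[0,|S|)$ or some firm does in-house research. Then some harmless at-cost RJV has a unique equilibrium with strictly higher joint profit.*

*(ii) Suppose that $n=2$, $\Pi(1)>\Pi(2)$ and $v_2>0$. For every $CS$ satisfying Assumption 3, there are financing costs and an at-cost RJV with a selected equilibrium that has the following properties. Relative to the selected equilibria under competition, it raises the innovation probability and lowers expected consumer surplus. Its joint profit exceeds that of every equilibrium under an at-cost RJV in which expected consumer surplus does not fall.*

For $n=2$, apart from boundary cases, the profit condition in (i) is what BLS call soft or moderate competition. Firms that may choose any at-cost RJV then choose a harmless one, so the authority need not know $C$.

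The condition $\Pi(1)>\Pi(2)$ in (ii) is their intense competition. In the proof, a rich firm pursues a wide range of projects, and a poor firm duplicates the cheapest of them. A small budget covers many cheap projects, so the poor firm often catches up, which lowers industry profit. The RJV spends the poor firm's budget on a few projects beyond the rich firm's range. BLS show that their RJV benefits consumers whenever it raises the innovation probability. This conclusion does not extend to ventures that cover only part of the firms' research.

### 4.5 Examples

**Fees proportional to use.** In a three-firm consortium, firms 1 and 2 have access to $[0,s)$ and firm 3 has access to $[0,s')$, where $K(s)=4$ and $K(s')=12$. Fees proportional to the cost of each firm's access set are $(2.4,\,2.4,\,7.2)$. Each firm pays less than its own stand-alone cost, but firms 1 and 2 together pay $4.8>4$. By Proposition 2, consumers lose in some economy.

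Splitting the cost of each project equally among the firms with access gives $(4/3,\,4/3,\,28/3)$. This is the Shapley value of the airport game (Littlechild and Owen, 1973). It satisfies (1) for every tiered agreement, because a group then pays only for projects within its reach.

**Competing RJVs.** Four firms form two non-exclusive RJVs. Each venture runs $[0,s)$, with $s>0$, and its two members split the cost equally. Either venture alone is harmless. Together they have $y(\mathcal N)=2K(s)>K(t_{\mathcal N})$. The economy constructed in Appendix A.2, with $k=1$, shows that they can lower the innovation probability. The test must therefore be applied to all agreements in an industry at once.

**Refundable deposits.** Take a budget duopoly and let $J=\Pi(2)-\Pi(0)$. Suppose that $0<J<v_1$ and that both firms have a budget $B\ge K(C^{-1}(v_1))$. The selected innovation probability under competition is $C^{-1}(v_1)$. Let a non-exclusive RJV run $[0,C^{-1}(J))$, collect $B$ from each firm, and refund the surplus after research.

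In-house research now has the shadow price $1+\rho$. By (a), none takes place if $\rho\ge v_1/J-1$. The deposit then reproduces the exclusive RJV, and the innovation probability falls to $C^{-1}(J)$. The number $v_1/J-1$ is the threshold $\bar\rho$ of BLS. Thus the interest rates at which an RJV can raise innovation among poor firms also let rich firms evade a ban on exclusivity.

## 5 Further Results

### 5.1 Protecting Only the Innovation Probability

An authority may care about discovery but not about diffusion. Call an agreement *innovation-safe* if, in every economy, each of its equilibria has an innovation probability at least as high as the lowest one among competitive equilibria. This definition involves no selection. Write $x^+=\max\{x,0\}$.

**Proposition 4** (Innovation-safe agreements). *Consider a non-exclusive, self-financed agreement, and let $s=|A_{\mathcal N}|$. It is innovation-safe if and only if*
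$$\sum_i\big(y_i-K(A_i\cap[0,\tau))\big)^+\le K(s)-K(\tau)\quad\text{for all }\tau\in[0,s].\tag{3}$$

At $\tau=s$, the condition says that no firm pays more than the cost of its own access set. At $\tau=0$, together with self-financing, it gives
$$K(s)\ge\sum_iy_i^+\ge y(\mathcal N)\ge K(A_{\mathcal N})\ge K(s).\tag{4}$$
Hence $A_{\mathcal N}=[0,s)$, payments equal costs, and no payment is negative. For an RJV this is (2). In view of Propositions 1(iii) and 2, three objectives therefore lead to the same rule for non-exclusive, self-financed RJVs: protecting the innovation probability, expected consumer surplus, or the number of innovators in every state.

### 5.2 Equilibrium Selection

BLS compare two equilibria of a duopoly by risk dominance in the $2\times2$ game formed by their strategies (Harsanyi and Selten, 1988). A standard argument shows that a selected equilibrium $R$ weakly risk-dominates any other equilibrium $\tilde R$. Let $\Phi_a$ and $\Phi_b$ be the potentials of the two off-diagonal profiles. The deviation losses are $\Phi(R)-\Phi_a$ and $\Phi(R)-\Phi_b$ at $R$, and $\Phi(\tilde R)-\Phi_a$ and $\Phi(\tilde R)-\Phi_b$ at $\tilde R$. All four are non-negative and $\Phi(R)\ge\Phi(\tilde R)$, so the product of the losses is weakly larger at $R$.

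Proposition 1 fails if the benchmark may be any competitive equilibrium. Take a budget duopoly with $v_1>v_2=0$. Let $(1+\rho)C(\theta_1)=v_1$, choose $t\in(\theta_1,C^{-1}(v_1))$, and set $B_1=K(t)-K(\theta_1)$ and $B_2=0$. The profile $R_1=[\theta_1,t)$, $R_2=[0,\theta_1)$ satisfies (a) and (b) with $\lambda=(v_1/C(t),\,1+\rho)$. Its innovation probability is $t$.

Now consider the harmless RJV with $S=[0,\theta_1)$ and equal payments. By (a), only a firm that does not borrow invests above $\theta_1$. Less than $B_1$ is therefore spent there, and the innovation probability is below $t$. The benchmark in this example relies on the firm with expensive funds pursuing projects that the firm with cheap funds stays out of.

## 6 Conclusion

When firms are financially constrained, the division of the costs of joint research affects the research they do outside the agreement. We have characterized the agreements that never reduce the number of innovators in selected equilibria. They leave in-house research unrestricted and charge no group more than its stand-alone cost. For an ordinary self-financed RJV, this means that the cheapest projects are run jointly and at cost, while more expensive ones are left to the individual firms.

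The test defines a safe harbor. An agreement that fails it is harmful in some economy, but may well be beneficial in the one at hand. The analysis also assumes common project costs, symmetry in the product market, and a single innovation that competes for each firm's funds. We leave open how the test changes without these assumptions.

## A Proofs

### A.1 Proof of Lemma 1

Choose $T\in(\bar\theta,1)$ with $C(T)>v_1$. By Assumption 2, dropping in-house projects above $T$ strictly raises $\Phi$. Such projects also violate (a). We may therefore restrict attention to $R_i\subseteq[0,T]$.

Call firm $i$ *eligible* at $\theta$ if $\theta\notin A_i\cup X_i$. A profile assigns to each $\theta$ a set $E(\theta)$ of eligible firms that invest. Let $Y$ be the set of vectors
$$\Big(\int_0^1V(m(\theta))\,d\theta,\ K(R_1),\dots,K(R_n)\Big)$$
generated by profiles. The integral over an interval of a bounded measurable correspondence with non-empty closed values in a Euclidean space is convex and compact (Aumann, 1965). Hence $Y$ is convex and compact. Since $\Phi$ is a continuous function of this vector, (iii) follows.

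A finite concave function on a Euclidean space attains its maximum over a convex set at a given point if and only if one of its supergradients there, viewed as a linear function, does so too (Rockafellar, 1970, Theorem 27.4). Here the supergradients are $(1,-\lambda_1,\dots,-\lambda_n)$ with $\lambda_i\in\partial F_i(e_i)$. Thus a profile maximizes $\Phi$ if and only if, for some such $\lambda$ and almost all $\theta$, the set $E(\theta)$ maximizes
$$V(m(\theta))-C(\theta)\sum_{i\in E(\theta)}\lambda_i.\tag{5}$$

Removing, adding or exchanging one investor shows that (a), (b) and (c) are necessary. Conversely, (c) says that $E(\theta)$ is a cheapest eligible set of its size. If eligible firms are added in order of increasing $\lambda_i$, the increments of (5) are weakly decreasing by Assumption 1(ii). Conditions (a) and (b) therefore make the size optimal. This proves (ii).

A best response of firm $i$ maximizes $\Phi$ over $R_i$. Apply the same argument with $i$ as the only eligible firm, treating the other firms' portfolios as access sets. Condition (c) is then void, which gives (i). ∎

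### A.2 Proof of Proposition 1

**Sufficiency.** Let the agreement be non-exclusive and satisfy (1). Take selected equilibria under competition and under the agreement, with shadow prices $\lambda^0,\lambda'$ and outlays $e^0,e'$. Discard a null set so that, at every remaining $\theta$, conditions (a)–(c) hold in both equilibria, $C(\theta)>0$, and $\lambda_i^0C(\theta)\ne v_l$ for all $i$ and $l$.

Suppose that $m'<m^0$ on a set of positive measure. Then, for some $k$, the set
$$H=\{\theta:\ m'(\theta)<k\le m^0(\theta)\}$$
has positive measure. Let $\mu$ be the $k$-th smallest of the numbers $\lambda^0_i$, and define
$$L=\{i:\lambda^0_i\le\mu\},\qquad Z=\{i\in L:\lambda'_i\le\mu\}.$$
For each $\theta$, let
$$d(\theta)=\#\{l\in\{1,\dots,\#L\}:\ v_l>\mu C(\theta)\},$$
$$G(\theta)=Z\cup\{i\in L:\theta\in A_i\},\qquad g(\theta)=\#G(\theta).$$
Let $r(\theta)$ be the number of firms in $L\setminus Z$ that pursue $\theta$ in-house under the agreement. The function $d$ is weakly decreasing. For $l\ge1$, we have $d(\theta)\ge l$ if and only if $l\le\#L$ and $v_l>\mu C(\theta)$.

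*Step 1: Under competition, at least $d(\theta)$ firms in $L$ pursue $\theta$. Moreover, $d\ge k$ on $H$.*

The first claim is clear if all firms in $L$ pursue $\theta$. If one does not, (c) implies that no firm outside $L$ does. By (b), $v_{m^0(\theta)+1}\le\mu C(\theta)$, so $m^0(\theta)\ge d(\theta)$.

If $\theta\in H$, at least $k$ firms pursue $\theta$, and one of them has $\lambda^0_i\ge\mu$. By (a), $\mu C(\theta)\le v_{m^0(\theta)}\le v_k$. Equality of $\mu C(\theta)$ and $v_k$ has been excluded, and $\#L\ge k$. Hence $d(\theta)\ge k$.

*Step 2: We have*
$$r+\mathbf 1_H\le(d-g)^+.\tag{6}$$

Suppose that $r(\theta)\ge1$. Then some investor $i$ has $\lambda'_i>\mu$. By (c) and non-exclusivity, every firm in $Z$ holds $\theta$. The firms counted by $g(\theta)$ and $r(\theta)$ are therefore distinct holders in $L$, so $g(\theta)+r(\theta)\le\min\{m'(\theta),\#L\}$. By (a),
$$\mu C(\theta)<\lambda'_iC(\theta)\le v_{m'(\theta)}\le v_{g(\theta)+r(\theta)}.$$
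Thus $g(\theta)+r(\theta)\le d(\theta)$, which proves (6) outside $H$.

If $\theta\in H$, every $j\in Z$ has $\lambda'_jC(\theta)\le\mu C(\theta)<v_k\le v_{m'(\theta)+1}$. By (b), it holds $\theta$. Hence
$$g(\theta)+r(\theta)\le m'(\theta)\le k-1\le d(\theta)-1,$$
which proves (6) on $H$.

*Step 3: Choice of a group.*

The set $D=\{\theta:g(\theta)<d(\theta)\}$ contains $H$, so it has positive measure. Let $q$ be the smallest integer for which $D_q=\{\theta\in D:g(\theta)=q\}$ has positive measure. Let $\tau$ be the essential infimum of $D_q$.

The function $G(\cdot)$ takes finitely many values. Hence there is a set $G^*$ such that $\{\theta\in D_q:G(\theta)=G^*\}$ has positive measure and essential infimum $\tau$. Put $U=L\setminus G^*$. Then $U\subseteq L\setminus Z$, and exactly $q$ firms of $L$ lie outside $U$. No firm in $U$ has access to a project with $G(\theta)=G^*$, so $t_U\le\tau$. By (1),
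$$y(U)\le K(\tau).\tag{7}$$

We claim that, almost everywhere,
$$(d-g)^++\mathbf 1_{[0,\tau)}\le(d-q)^+.\tag{8}$$
For $\theta\ge\tau$, this holds because $(d-g)^+=0$ outside $D$ and $g\ge q$ almost everywhere on $D$. For $\theta<\tau$, we have $d(\theta)\ge q+1$, since $d$ is weakly decreasing and exceeds $q$ on $D_q$. A point $\theta<\tau$ with $g(\theta)\le q$ therefore lies in $D$. Such points form a null set by the definitions of $q$ and $\tau$. So $g\ge q+1$ almost everywhere on $[0,\tau)$, and $(d-g)^+\le d-q-1$ there. This proves (8).

*Step 4: Comparison of outlays.*

By Step 1, at least $(d(\theta)-q)^+$ firms in $U$ pursue $\theta$ under competition. Using (8), (6) and (7),
$$e^0(U)\ \ge\ \int_0^1(d-q)^+C\,d\theta\ \ge\ \int_0^1rC\,d\theta+K(H)+K(\tau)\ >\ \int_0^1rC\,d\theta+y(U)\ \ge\ e'(U).$$
However, every $i\in U$ has $\lambda'_i>\mu\ge\lambda^0_i$. Since $F_i$ is convex, this implies $e'_i\ge e^0_i$, a contradiction. The agreement is harmless.

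**Necessity and part (ii).** For $k\in\{1,\dots,n\}$ and $t\in(0,1)$, consider the profit function
$$\pi(0,\cdot)=0,\qquad \pi(I,l)=\begin{cases}C(t)&\text{if }l<k,\\0&\text{if }l\ge k.\end{cases}\tag{9}$$
It satisfies Assumption 1, with $v_1=\dots=v_k=C(t)$ and $v_l=0$ for $l>k$.

*Case 1: Some $X_i$ has positive measure.* Choose $t\in(\bar\theta,1)$ with $|X_i\cap[0,t)|>0$. Use (9) with $k=n$, and give each firm the budget $K(t)$. Under competition, the profile in which all firms pursue $[0,t)$ satisfies (a)–(c) with all shadow prices equal to 1. So $m^0=n$ on $[0,t)$. In any equilibrium under the agreement, $m'<n$ on $X_i$, and $m'=0$ above $t$ by (a).

*Case 2: $y(U)>K(t_U)$ for some $U$.* Removing a firm with $y_i\le0$ from $U$ preserves this inequality. We may thus assume that $y_i>0$ for all $i\in U$, and $U$ remains non-empty. Choose $t\in(t_U,1)$ with $K(t)<y(U)$. Use (9) with $k=n-\#U+1$, and set
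$$B_i=\frac{K(t)}{y(U)}\,y_i<y_i\quad(i\in U),\qquad B_j=K(t)\quad(j\notin U).$$

Under competition, let each firm outside $U$ pursue $[0,t)$, and let the firms in $U$ divide $[0,t)$ into intervals of cost $B_i$. This satisfies (a)–(c) with all shadow prices equal to 1. So $m^0=k$ on $[0,t)$.

In any equilibrium under the agreement, each $i\in U$ has $e'_i\ge y_i>B_i$ and hence $\lambda'_i=1+\rho$. By (a), it pursues no project above $\varepsilon=C^{-1}(C(t)/(1+\rho))$. Therefore
$$m'\le k-1\quad\text{outside }A_U\cup[0,\varepsilon].\tag{10}$$
Since $t>t_U$, the set $[0,t)\setminus A_U$ has positive measure. For large $\rho$, this measure exceeds $\varepsilon$, so $m'<m^0$ on a set of positive measure.

**Part (iii).** Take any equilibrium under a harmless agreement, and suppose that $H$ has positive measure for $k=1$. The second half of Step 2 shows, without using (c) for this equilibrium, that every firm in $Z$ holds the projects in $H$. As $m'=0$ on $H$, we have $Z=\emptyset$. Under the agreement, (c) was used only to show that the firms in $Z$ are holders. The contradiction in Step 4 thus still obtains. Hence $m'\ge1$ almost everywhere on $\{m^0\ge1\}$. ∎

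### A.3 Proofs of Corollary 1 and Proposition 2

Consider the condition
$$y(U)\le K(|A_U|)\quad\text{for all }U.\tag{11}$$
It follows from (1), because $t_U\le|A_U|$. For a tiered agreement, $t_U=|A_U|=\max_{i\in U}s_i$. So (1) and (11) coincide, and Corollary 1(ii) follows.

For a self-financed RJV, apply (11) to $U=\{i:y_i>0\}$. This gives
$$K(|S|)\ge y(U)\ge y(M)\ge K(S)\ge K(|S|),$$
which implies (2). Conversely, under (2), a group that contains a member has reach $|S|$ and pays at most $K(|S|)$. Any other group pays nothing. Thus (1), (2) and (11) are equivalent, which proves Corollary 1(i).

For Proposition 2(i), we use the economies of Appendix A.2. In Case 1, $|\{m'\ge n\}|\le t-|X_i\cap[0,t)|$. If (11) fails for $U$, remove the firms with $y_i\le0$ and proceed as in Case 2, choosing $t>|A_U|$. By (10), $|\{m'\ge k\}|\le|A_U|+\varepsilon<t$ for large $\rho$.

In both cases, the probability of at least $k$ innovators falls by an amount that is bounded away from zero across equilibria. Expected consumer surplus then falls for $CS(m)=\mathbf 1\{m\ge k\}+\eta m$ with $\eta>0$ small. Part (ii) follows because (1) and (11) are equivalent for both classes of agreements. ∎

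### A.4 Proof of Proposition 3

*(i)* Let the given equilibrium have portfolios $R_i$, outlays $e_i\ge0$ and shadow prices $\lambda_i$. Let $Q=S\cup\bigcup_iR_i$, and define $s<1$ by $K(s)=e(\mathcal N)$. Then
$$K(s)=K(S)+\sum_iK(R_i)\ge K(Q)\ge K(|Q|),\tag{12}$$
so $s\ge|Q|$. Consider the at-cost RJV with portfolio $[0,s)$ and payments $e_i$. It is harmless by Corollary 1.

By (b), the interval $\{\theta:\lambda_iC(\theta)<v_1\}$ is contained in $Q$. Hence $\lambda_iC(\theta)>v_1$ for $\theta>s$. A firm that does in-house research under the new RJV has an outlay above $e_i$, and thus a shadow price of at least $\lambda_i$. This contradicts (a). The unique equilibrium therefore has no in-house research, and financing costs are unchanged.

Expected industry profit now exceeds $\Pi(0)$ by $s(\Pi(n)-\Pi(0))$. Before, it did so by at most $|Q|(\Pi(n)-\Pi(0))$. Equal profits would require both $m=n$ on $Q$ and equality in (12). The latter means that $Q=[0,s)$ and that every in-house project has only one holder. Since $n\ge2$, there would be no in-house research and $S=[0,s)$, contrary to the hypothesis.

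*(ii)* Define $\theta^E=C^{-1}(v_1)$ and
$$\Delta=\Pi(1)-\Pi(2),\qquad \omega=\frac{CS(2)-CS(1)}{CS(2)-CS(0)},$$
$$P=\theta^E\Pi(1)+(1-\theta^E)\Pi(0)-K(\theta^E).$$
Choose $t>0$ so small that $C(t)<\min\{v_2,\omega\Delta/2\}$ and $K(t)<K([\theta^E,1))$. Let
$$F_1(x)=x,\qquad F_2(x)=x+\rho\max\{x-K(t),0\}.$$
Define $\varepsilon$ by $(1+\rho)C(\varepsilon)=v_2$. Choose $\rho$ so large that $\varepsilon<t$ and $(\Delta+v_2)\varepsilon<\omega\Delta t/2$. Under competition, $R_1=[0,\theta^E)$ and $R_2=[0,t)$ satisfy (a)–(c) with $\lambda=(1,\,v_2/C(t))$.

Take any equilibrium under any at-cost RJV, and let $p=|\{m=2\}|$. Since $\lambda_1=1$, every project below $\theta^E$ has a holder. By (a), there is no in-house research above $\theta^E$, so $m\in\{0,2\}$ there.

Relative to $P$, a project with two holders lowers joint profit by at least $\Delta$. This is clear below $\theta^E$. Above $\theta^E$, it follows from $C(\theta)\ge v_1\ge\Pi(1)-\Pi(0)$. Joint profit is therefore at most $P-\Delta p$. The change in expected consumer surplus relative to competition is at most
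$$p\,(CS(2)-CS(0))-t\,(CS(2)-CS(1)).$$
If consumer surplus does not fall, then $p\ge\omega t$, and joint profit is at most $P-\omega\Delta t$.

Now let $S=[\theta^E,\theta^E+\delta)$ with $K(S)=K(t)$, and let $y=(0,K(t))$. The profile $R_1=[0,\theta^E)$, $R_2=[0,\varepsilon)$ satisfies (a)–(c) with $\lambda=(1,1+\rho)$. The innovation probability rises to $\theta^E+\delta$. Since $\Pi(2)\ge\Pi(0)$, joint profit is
$$P+\delta(\Pi(2)-\Pi(0))-K(t)-\Delta\varepsilon-(1+\rho)K(\varepsilon)\ \ge\ P-tC(t)-(\Delta+v_2)\varepsilon\ >\ P-\omega\Delta t.$$
This exceeds the bound just derived, so expected consumer surplus falls. ∎

### A.5 Proof of Proposition 4

By Proposition 1(iii), the lowest competitive innovation probability is that of a selected equilibrium.

**Sufficiency.** By (4), $A_{\mathcal N}=[0,s)$. Take any equilibrium under the agreement, and suppose that $H=\{m'=0<m^0\}$ has positive measure. Use the notation of Appendix A.2 with $k=1$. As in the proof of Proposition 1(iii), $Z=\emptyset$, and Steps 1 and 2 apply; neither step uses (1). Since $H$ lies above $s$ and $d\ge1$ on $H$, we have $d\ge1$ on $[0,s)$.

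Put $v_{n+1}=0$, and let $\tau$ be the length of the interval $\{\theta<s:v_{\#L+1}>\mu C(\theta)\}$. There are three ranges.

- On $[0,\tau)$, we have $d=\#L\ge g$, so (6) gives $r+g\le d$.
- On $(\tau,s)$, we have $r+1\le d$. This is clear if $r=0$. If $r\ge1$, then $m'\ge r+1$, because some firm has access. By (a), $v_{r+1}\ge v_{m'}>\mu C\ge v_{\#L+1}$. Hence $r+1\le\#L$ and $d\ge r+1$.
- On $[s,1)$, (6) gives $r+\mathbf 1_H\le d$.

By Step 1 and (3),
$$e^0(L)\ \ge\ \int_0^1rC\,d\theta+K(H)+\sum_{i\in L}K(A_i\cap[0,\tau))+K(s)-K(\tau)\ >\ \int_0^1rC\,d\theta+y(L)\ =\ e'(L).$$
This contradicts $\lambda'_i>\lambda^0_i$ for all $i\in L$.

**Necessity.** Suppose that (3) fails at $\tau$. If $A_{\mathcal N}\ne[0,s)$, it fails at $0$ by (4), and we take $\tau=0$. Let $z_i=y_i-K(A_i\cap[0,\tau))$ and $U=\{i:z_i>0\}$. Choose $t\in(s,1)$ with $K(t)-K(\tau)<z(U)$. Choose numbers $\beta_i\in(0,z_i)$, $i\in U$, that sum to $K(t)-K(\tau)$.

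Let $\pi(0,\cdot)=0$, $\pi(I,0)=C(t)$ and $\pi(I,l)=C(\tau)$ for $l\ge1$. Give each $i\in U$ the budget $B_i=K(\tau)+\beta_i$ and the interest rate $\rho>0$. Let $F_j(x)=(1+\rho)x$ for $j\notin U$.

Under competition, let all firms in $U$ pursue $[0,\tau)$ and divide $[\tau,t)$ into intervals of cost $\beta_i$. Let the other firms pursue the projects with $(1+\rho)C(\theta)<C(\tau)$. This satisfies (a)–(c) with shadow prices 1 on $U$ and $1+\rho$ elsewhere. The innovation probability is $t$.

Take an equilibrium under the agreement. If some $i\in U$ had $\lambda'_i=1$, it would hold all of $[0,\tau)$ by (b). Its outlay would be at least $z_i+K(\tau)>B_i$, which implies $\lambda'_i=1+\rho$. So all shadow prices exceed 1, and by (a) all in-house research lies below some $t'<t$.

If $A_{\mathcal N}=[0,s)$, the innovation probability is at most $\max\{s,t'\}<t$. Otherwise $\tau=0$, so $y_i>B_i$ on $U$ and all shadow prices equal $1+\rho$. The innovation probability is then at most $s+C^{-1}(C(t)/(1+\rho))$, which is below $t$ for large $\rho$. ∎
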